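# Chaos in low-rank Kalman filters with anisotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank Kalman filter of Bonnabel and Sepulchre assumes isotropic process noise. It extends to general noise as the orthogonal projection of the Riccati equation onto the positive semidefinite matrices of rank $r$. We study this flow for a constant symmetric drift $A$ and constant positive definite noise covariance $Q$ and sensor information $S$. It converges if one of the three matrices is a multiple of the identity. In contrast, for every nonscalar $A$ and almost every $Q$, an open set of matrices $S$ produces a horseshoe once the state dimension is at least $r+2$. In large enough dimension, a suitable $S$ makes the flow approximate, on an attracting manifold, the product of a rotation with any prescribed flow on a closed manifold. Eventual contraction can then fail in every Riemannian metric, on an open set of initial conditions. For suitable $A$, this happens with $Q$ and $S$ arbitrarily close to the identity.

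## 1 Introduction

The gain of the Kalman–Bucy filter is computed from a matrix Riccati equation. For a time-invariant system with nondegenerate noise and sensors, every solution of this equation tends to the same limit. Bougerol [4] gave a geometric reason: Riccati maps contract the natural metric of the cone of positive definite matrices.

In large dimension, the covariance is often replaced by a matrix of small rank $r$. Bonnabel and Sepulchre [3] asked how much of the contraction survives. Their filter is a cascade in which Oja's subspace flow drives an $r\times r$ Riccati equation. For a symmetric drift with distinct eigenvalues, and under an observability condition, they obtain convergence from almost every initial condition and eventual contraction properties. To preserve the invariances of their geometry, they take the noise covariance to be $\mu^2I$.

There are two established extensions to a general covariance $Q$. The first compresses $Q$ to the current subspace. It keeps the cascade, and its theory has been developed in [13, 14, 17, 18], including almost global convergence of the subspace for a nonsymmetric drift with a spectral gap. The second takes the tangent vector closest to the Riccati vector field. This is the dynamical low-rank approximation [10, 12], written for the Riccati equation in [2, eq. (38)]. It is also the small-step limit of truncating the covariance by a singular value decomposition, an operation used in the filters of [15, 19]. Both extensions reduce to [3] when $Q=\mu^2I$.

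This paper concerns the second extension, and shows how far the isotropy assumption of [3] can be relaxed for it. Throughout, the coefficients are constant, the drift $A$ is symmetric, and $Q$ and the sensor information $S$ are positive definite. The full-rank filter therefore always converges. There are three results.

1. Every solution converges if one of $A,Q,S$ is a multiple of the identity. In general, the long-run speed of the covariance is at most $c\alpha\beta$. Here $\alpha,\beta$ are the anisotropies of $Q,S$, and $c$ depends only on $r$ and on bounds for $A,Q^{\pm1},S^{\pm1}$ (Theorem 1).
2. For every nonscalar $A$ and almost every $Q$, the choice of $S$ alone produces a horseshoe in state dimension $n\ge r+2$. If $n-r$ is large enough, it produces an attracting manifold carrying an approximation of any prescribed flow on a closed manifold, times a rotation (Theorem 2). One example is the discretized one-dimensional heat equation with slightly increased noise at its first $r$ nodes.
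3. For suitable stable $A$, such attracting manifolds exist with $Q$ and $S$ arbitrarily close to $I$. They attain the order $\alpha\beta$ for small $\alpha\le\beta$ (Theorem 3).

We are not aware of an earlier proof of chaos for this flow with constant coefficients. Our method belongs to the literature on realization of vector fields. Pole placement followed by reduction to an invariant manifold was used by Fiedler and Poláčik [8] for nonlocal parabolic equations, and quadratic population models with prescribed dynamics appear in [11]. Here the available nonlinearity is a single quadratic form, which the constraint $S\succ0$ forces to be convex. The main step is to show that this suffices.

Section 2 presents the filter and Section 3 proves the convergence results. Section 4 studies scalar differential equations with one convex quadratic term. Section 5 embeds these equations in the filter.

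### 1.1 Notation

- $\mathrm{P}_+(n)$ is the cone of positive definite $n\times n$ matrices, and $\mathrm S^+(r,n)$ is the manifold of positive semidefinite ones of rank $r$, with $1\le r<n$.
- $A'$ is the transpose of $A$. A matrix is *scalar* if it is a multiple of $I$.
- $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.
- $[f]=\limsup_{T\to\infty}\big(\frac1T\int_0^T\|f(t)\|_F^2\,dt\big)^{1/2}$.
- $\mathbb T=\mathbb R/2\pi\mathbb Z$, with coordinate $\theta$.

## 2 Low-rank Kalman filtering with anisotropic noise

Consider a linear system with drift $A=A'$ and process noise covariance $Q\succ0$, observed through a matrix $C$ in unit white noise. Put $S=C'C\succ0$. The Riccati vector field is
$$\Phi(P)=AP+PA+Q-PSP.$$
For $P\in\mathrm S^+(r,n)$, let $\Pi$ be the orthogonal projector onto $\ker P$. The Frobenius projection of $\Phi(P)$ onto the tangent space defines the flow
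$$\dot P=\Phi(P)-\Pi Q\Pi. \tag{1}$$
Write $P=URU'$ with $U'U=I$ and $R\in \mathrm P_+(r)$. With $A_U=U'AU$, and likewise $Q_U$ and $S_U$, equation (1) becomes
$$\dot U=\Pi(AU+QUR^{-1}),\qquad \dot R=A_UR+RA_U+Q_U-RS_UR. \tag{2}$$
If $Q=\mu^2I$, then $\Pi QU=0$ and (2) is the filter of [3]. Otherwise $R$ acts back on $U$.

This feedback is easiest to see for $r=1$. Fix $v>0$ and put
$$H=A+vQ,\qquad \Theta=S-2vA-v^2Q,\qquad P=\frac{uu'}{v+w},\quad u'u=1 .$$
Then (2) reads
$$\dot u=\Pi(H+wQ)u,\qquad \dot w=u'\Theta u-2w\,u'Hu-w^2\,u'Qu. \tag{3}$$
The scalar $w$ is a control input for $u$, and the sensors close the loop through the quadratic form $\Theta$.

## 3 Convergence properties of the low-rank Kalman filter

Define the anisotropies $\alpha=\min_{s}\|Q-sI\|$ and $\beta=\min_s\|S-sI\|$.

**Theorem 1.** *Suppose that $\|A\|$, $\|Q^{\pm1}\|$ and $\|S^{\pm1}\|$ are at most $K$. Every solution of (1) stays in a compact subset of $\mathrm S^+(r,n)$ for $t\ge0$ and satisfies*
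$$[\dot P]\le c\,\alpha\beta,$$
*where $c$ depends only on $r$ and $K$. If one of $A,Q,S$ is scalar, every solution converges to an equilibrium.*

**Proof.** Below, $c$ denotes various positive constants depending only on $r$ and $K$. The extreme eigenvalues $\rho$ of $R$ satisfy, almost everywhere,
$$K^{-1}-2K\rho-K\rho^2\le\dot\rho\le K+2K\rho-K^{-1}\rho^2 .$$
This gives compactness. After a finite time, which we discard, it also gives $c^{-1}I\preceq R\preceq cI$.

We first compare $\dot R$ with $\dot U$. The matrix $D=\dot R$ solves
$$\dot D=(A_U-RS_U)D+D(A_U-S_UR)+F,\qquad \|F\|_F\le c\|\dot U\|_F.$$
In the natural metric $\|D\|_R^2=\operatorname{Tr}((R^{-1}D)^2)$, the computation of [3, Lemma 1] gives
$$\tfrac12\tfrac{d}{dt}\|D\|_R^2=-\operatorname{Tr}\big((R^{-1}Q_UR^{-1}+S_U)DR^{-1}D\big)+\operatorname{Tr}(R^{-1}DR^{-1}F).$$
Hence
$$\tfrac d{dt}\|\dot R\|_R\le-c^{-1}\|\dot R\|_R+c\|\dot U\|_F. \tag{4}$$
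Since $\|\dot P\|_F^2=2\|\dot UR\|_F^2+\|\dot R\|_F^2$, it follows that $[\dot P]\le c[\dot U]$.

Choose $\sigma$ with $\|S-\sigma I\|=\beta$, and let
$$V(P)=\operatorname{Tr}\big(AP^2+QP-\tfrac\sigma3P^3\big).$$
Its Euclidean gradient is $\Phi(P)+P(S-\sigma I)P$, so
$$\dot V=\|\dot P\|_F^2+\langle P(S-\sigma I)P,\dot P\rangle\ge\tfrac12\|\dot P\|_F^2-c\beta^2 .$$
As $V$ is bounded along the solution, $[\dot R]\le[\dot P]\le c\beta$.

It remains to gain the factor $\alpha$. The gradient of $V(URU')$ with respect to $R$ is
$$E=A_UR+RA_U+Q_U-\sigma R^2 .$$
Its only positive definite zero is $R_*=\sigma^{-1}\big(A_U+(A_U^2+\sigma Q_U)^{1/2}\big)$. This zero is nondegenerate because $A_U-\sigma R_*\prec0$. The data $(A_U,Q_U,\sigma,R)$ lie in a compact set determined by $r$ and $K$, so $\|R-R_*\|_F\le c\|E\|_F$. Along the solution, $E=\dot R+R(S_U-\sigma I)R$. Therefore $[R-R_*]\le c\beta$.

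Now put $W(U)=V(UR_*U')$. Because $E$ vanishes at $R_*$,
$$\dot W=2\langle AUR_*^2+QUR_*,\dot U\rangle
=2\|\dot UR_*\|_F^2+2\big\langle\Pi QU(R_*^{-1}-R^{-1})R_*,\dot UR_*\big\rangle .$$
We have $\|\Pi QU\|\le\alpha$, so
$$\dot W\ge c^{-1}\|\dot U\|_F^2-c\alpha^2\|R-R_*\|_F^2.$$
As $W$ is bounded, $[\dot U]\le c\alpha\beta$. This proves the estimate.

For the last claim we use Łojasiewicz's theorem [1]. A precompact trajectory has finite length if its velocity is the gradient of an analytic function, multiplied by a bounded and uniformly positive definite operator. If $S$ is scalar, this applies to $P$ and the function $V$. If $Q$ is scalar, it applies to $U$ and $\operatorname{Tr}A_U$. If $A$ is scalar, then $\dot U=(\Pi QU)R^{-1}$, and it applies to $U$ and $\operatorname{Tr}Q_U$. In the last two cases, (4) shows that $R$ also has finite length. ∎

## 4 A universal class of scalar equations

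### 4.1 Attracting invariant manifolds

Let $\mathcal N$ be a compact invariant $C^2$ submanifold, without boundary, of a flow. We call it *normally attracting* if there are rates $\mu_\perp>2\mu_\parallel\ge0$ such that the linearized flow is $O(e^{\mu_\parallel|t|})$ on $T\mathcal N$ for all $t$, and $O(e^{-\mu_\perp t})$ on the quotient normal bundle for $t\geq0$. The definition for diffeomorphisms is the same. Such a manifold is asymptotically stable. We use two classical results.

**(P) Persistence** ([6], [9, Theorem 4.1]). A flow or diffeomorphism that is $C^2$-close to the given one near $\mathcal N$ has a normally attracting manifold $C^2$-close to $\mathcal N$, with nearly the same rates. This manifold contains every compact invariant set in a fixed neighbourhood of $\mathcal N$.

**(F) Slow manifolds** [7]. Consider a smooth system
$$\dot x=\tau f(x,y,a),\qquad \dot y=g(x,y,a),$$
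where $a$ is a vector of small parameters that includes $\tau>0$. Suppose that $g(x,h(x),0)=0$ and that $\partial_yg$ is Hurwitz at these points. Over any compact set of $x$, and for small $a$, there is a locally invariant graph $y=h_a(x)$, which attracts exponentially at a rate independent of $a$. Moreover $h_a\to h$ in $C^k$, for any fixed $k$, as $a\to0$. Thus, on the graph, $\tau^{-1}\dot x$ converges in $C^k$ to the *reduced field* $f(x,h(x),0)$.

**Definition 1.** Let $X$ be a smooth vector field on a closed Riemannian manifold $M$, and let $0<\varepsilon<1$. A vector field $Y$ *realizes $X$ within $\varepsilon$* if there are constants $\tau>0$ and $\omega\ge1$, and a $C^2$ embedding $\Psi$ of $M\times\mathbb T$ onto a normally attracting manifold of $Y$, such that
$$\|\tau^{-1}\Psi^*Y-X-\omega\,\partial_\theta\|_{C^1}<\varepsilon .$$

A *horseshoe* is a compact hyperbolic invariant set on which a return map is conjugate to the full shift on two symbols.

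From now on, $(\star)$ stands for either of the properties "realizes $X$ within $\varepsilon$" and "has a horseshoe". It is unaffected by smooth changes of coordinates and by positive constant changes of time scale. By (P) and the structural stability of hyperbolic sets, it survives perturbations that are $C^2$-small on a suitable compact set. It also passes from the reduced field in (F) to the full system, because the additional directions contract at a rate of order one, while the rates on the graph are of order $\tau$.

### 4.2 Universality property

A *convex equation* of order $N$ is a scalar differential equation
$$p\big(\tfrac d{dt}\big)z=g(z,\dot z,\dots,z^{(N-1)}), \tag{5}$$
where $p(s)=s^N+p_{N-1}s^{N-1}+\dots+p_0$ is real and $g$ is a positive semidefinite quadratic form. We regard it as a vector field on $\mathbb R^N$. By the companion form, every system $\dot x=Fx+b\,g(x)$ with $(F,b)$ controllable and $g$ positive semidefinite is linearly equivalent to a convex equation.

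**Proposition 1.** *For every $M$, $X$ and $\varepsilon$, some convex equation realizes $X$ within $\varepsilon$.*

We denote its order by $N(X,\varepsilon)$. The idea is to give each variable its own carrier frequency. The single input $g$ then transmits a different quadratic term to each variable. The term needed to make $g$ convex has frequency zero, and averages out.

**Proof.** Each step introduces an arbitrarily small error. Its parameters are fixed before the next step begins.

*Step 1: a polynomial field.* Embed $M$ in $\mathbb R^d$, and let $\varpi$ be the nearest-point projection onto $M$. For large $c$, the manifold $M$ is normally attracting for the field $X(\varpi(y))-c\,(y-\varpi(y))$. Approximate this field in $C^2$ near $M$ by a polynomial field $f$ of degree at most $\ell$, with $\ell\ge1$. By (P), $f$ has a normally attracting copy of $M$, on which it is $C^1$-close to $X$.

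*Step 2: amplitudes of locked oscillators.* Put $B=\ell+2$. For $z\in\mathbb C^d$ and $\eta>0$, let $y_j=(|z_j|^2-1)/\eta$. Consider
$$\dot z_j=\tfrac\eta2z_jf_j(y)+\kappa\Big(z_{j-1}^B-z_j\big(1+\tfrac\eta2(By_{j-1}-y_j)\big)\Big), \tag{6}$$
where the term in $\kappa$ is omitted for $j=1$. This system commutes with the circle action $z_j\mapsto e^{iB^{j-1}\theta}z_j$, and $\arg z_1$ is constant along its solutions.

Local coordinates on the quotient by the action are $y$ and the phases $\psi_j=\arg z_j-B\arg z_{j-1}$, for $j\ge2$. With $\rho_j=|z_{j-1}|^B/|z_j|$, we find
$$\dot y_j=(1+\eta y_j)\Big(f_j(y)+\tfrac{2\kappa}\eta\big(\rho_j\cos\psi_j-1-\tfrac\eta2(By_{j-1}-y_j)\big)\Big),$$
$$\dot\psi_j=-\kappa\rho_j\sin\psi_j+B\kappa\rho_{j-1}\sin\psi_{j-1}.$$
The term in $\kappa$ is absent from $\dot y_1$, and the last term is absent from $\dot\psi_2$.

The set $\psi=0$ is invariant. Since $\rho_j=1+\frac\eta2(By_{j-1}-y_j)+O(\eta^2)$, the motion on it is $\dot y=f(y)+O(\eta)$. The transverse linearization is triangular, with diagonal entries $-\kappa\rho_j$. Choose $\kappa$ larger than twice the normal rate in Step 1, and then choose $\eta$ small. The quotient of (6) then has a normally attracting copy of $M$, with a field $C^1$-close to $X$.

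*Step 3: reduction to degree two.* For each multi-index $\gamma\in\mathbb N^d$ with $1\le|\gamma|\le\ell+1$, introduce a complex variable $Z_\gamma$ of weight
$$\nu_\gamma=\sum_j\gamma_jB^{j-1}.$$
The weights are positive. They are also distinct, because $\gamma_j<B$. The circle acts by $Z_\gamma\mapsto e^{i\nu_\gamma\theta}Z_\gamma$.

Identify $z_j$ with $Z_{e_j}$. Every nonlinear monomial in (6) is either $z^{\gamma+e_j}\overline{z^\gamma}$ with $1\le|\gamma|\le\ell$, or $z_{j-1}^{\ell+1}z_{j-1}$. Replace these by $Z_{\gamma+e_j}\bar Z_\gamma$ and $Z_{(\ell+1)e_{j-1}}Z_{e_{j-1}}$, respectively. For each $\gamma$ with $|\gamma|\ge2$, choose $j$ with $\gamma_j>0$ and add the equation
$$\dot Z_\gamma=\Lambda\,(Z_{\gamma-e_j}Z_{e_j}-Z_\gamma).$$
The result is an equivariant field $F$ with components
$$F_\gamma=\lambda_\gamma Z_\gamma+g_\gamma(Z,\bar Z),$$
where $\lambda_\gamma$ is real and $g_\gamma$ is homogeneous quadratic of weight $\nu_\gamma$.

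Where $z_1\ne0$, use the coordinates $\theta=\arg z_1$ and $\zeta_\gamma=e^{-i\nu_\gamma\theta}Z_\gamma$. In them, $F$ takes the form
$$\dot\zeta=\hat F(\zeta),\qquad \dot\theta=\chi(\zeta).$$
Apply (F) to $\hat F$, with $\tau=1/\Lambda$ and fast variables $\zeta_\gamma$, $|\gamma|\ge2$. The fast equilibrium is $\zeta_\gamma=\prod_j\zeta_{e_j}^{\gamma_j}$, and its Jacobian is triangular with diagonal entries $-1$. The reduced field is the quotient of (6). The function $\chi$ does not depend on $\Lambda$ and vanishes at the fast equilibria.

For large $\Lambda$, therefore, $\hat F$ has a normally attracting manifold $\iota(M)$, with $\iota^*\hat F-X$ and $\chi\circ\iota$ small in $C^1$. The product $\mathcal N=\iota(M)\times\mathbb T$ is normally attracting for $F$. Indeed, the normal dynamics is unchanged, and the tangential bound gains at most a factor $O(1+|t|)$.

*Step 4: a single convex input.* Choose $c$ so large that the real quadratic form
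$$g=\sum_\gamma(g_\gamma+\bar g_\gamma)+c\sum_\gamma|Z_\gamma|^2$$
is positive definite. Consider
$$\dot Z_\gamma=(\lambda_\gamma+i\omega\nu_\gamma)Z_\gamma+g(Z,\bar Z),\qquad\omega\in2\pi\mathbb N,\ \omega>0. \tag{7}$$
The eigenvalues $\lambda_\gamma\pm i\omega\nu_\gamma$ are distinct, and $g$ enters every eigencoordinate with coefficient one. So the linear part is controllable, and (7) is equivalent to a convex equation.

Let $g^{(\nu)}$ be the part of $g$ of weight $\nu$. Since the weights $\nu_\gamma$ are distinct and positive, $g^{(\nu_\gamma)}=g_\gamma$. Make the change of variables
$$\tilde Z_\gamma=Z_\gamma-\sum_{\nu\ne\nu_\gamma}\frac{g^{(\nu)}(Z,\bar Z)}{i\omega(\nu-\nu_\gamma)} .$$
As $\frac d{dt}g^{(\nu)}=i\omega\nu g^{(\nu)}+O(1)$, it transforms (7) into
$$\omega\,\partial_\theta+F+O(1/\omega), \tag{8}$$
where the remainder is estimated in $C^2$ on compact sets.

In the frame rotating at speed $\omega$, (8) is $F$ plus a time-dependent term of size $O(1/\omega)$. This frame returns to its initial position at time one. Hence the time-one map of (8) tends to that of $F$ in $C^2$ near $\mathcal N$. By (P), for large $\omega$ it has a normally attracting manifold $\mathcal N_\omega$, which tends to $\mathcal N$ in $C^2$.

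Flowing $\mathcal N_\omega$ for a short time gives a nearby compact set invariant under the time-one map. By (P), this set lies in $\mathcal N_\omega$. Thus $\mathcal N_\omega$ is invariant, and normally attracting, for the flow itself.

Finally, let $\pi$ be a $C^2$ left inverse of $\iota$, defined near $\iota(M)$. Then $(\xi,\theta)=(\pi(\zeta),\theta)$ identifies $\mathcal N_\omega$ with $M\times\mathbb T$. On $\mathcal N_\omega$ we have $\zeta=\iota_\omega(\xi,\theta)$, with $\iota_\omega\to\iota$ in $C^2$, and
$$\dot\xi=(D\pi\,\hat F)\circ\iota_\omega+O(1/\omega),\qquad \dot\theta-\omega=\chi\circ\iota_\omega+O(1/\omega).$$
The right-hand sides converge in $C^1$ to $\iota^*\hat F$ and $\chi\circ\iota$. This proves the proposition. ∎

The filter will impose two further constraints. Call (5) *damped* if $p_{N-1}>0$ and $g$ does not involve $z^{(N-1)}$.

**Lemma 1.** *For every $m>N(X,\varepsilon)$, some damped convex equation of order $m$ realizes $X$ within $\varepsilon$. For every $m\ge3$, some damped convex equation of order $m$ has a horseshoe.*

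**Proof.** Suppose that (5) has $(\star)$, and let $m>N$. Consider
$$\big(\tfrac d{dt}+1\big)^{m-N}p\big(\tau^{-1}\tfrac d{dt}\big)z=g(x),\qquad x_j=\tau^{-j}z^{(j)},\quad 0\le j<N .$$
After multiplication by $\tau^N$, this is a convex equation with subleading coefficient $m-N+\tau p_{N-1}$. It is damped for small $\tau$. With $e=p(\tau^{-1}\frac d{dt})z$, it reads
$$\dot x_j=\tau x_{j+1}\ \ (j<N-1),\qquad \dot x_{N-1}=\tau\Big(e-\sum_jp_jx_j\Big),\qquad\big(\tfrac d{dt}+1\big)^{m-N}e=g(x).$$
Here (F) applies, and the reduced field is (5). So the new equation has $(\star)$ for small $\tau$.

It remains to find a damped equation of order three with a horseshoe. Wilczak [20] proved that, for some $c>0$, the Michelson equation $\dddot y+\dot y+y^2/2=c^2$ has homoclinic orbits to its equilibria $y=\pm\sqrt2c$. Each equilibrium has a real eigenvalue $\lambda\neq0$ and a complex pair with real part $-\lambda/2$. Shilnikov's theorem [16] gives a horseshoe near a saddle-focus homoclinic orbit whenever the complex pair is closer to the imaginary axis than the real eigenvalue, as it is here. The substitution $y=\sqrt2c-z$ gives the convex equation
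$$\dddot z+\dot z+\sqrt2c\,z=z^2/2 .$$
Adding a small positive multiple of $\ddot z$ on the left makes it damped and preserves the horseshoe. ∎

## 5 Chaotic properties of the low-rank Kalman filter

### 5.1 Coupled plants

**Definition 2.** A pair $(A,Q)$ is *1-coupled* if there are arbitrarily large $v$ for which $A+vQ$ has distinct eigenvalues and $u_i'Qu_0\ne0$ for all $i$. Here the $u_i$ are the eigenvectors of $A+vQ$, and $u_0$ is the dominant one.

For $r\ge2$, the pair is *$r$-coupled* if, in some orthonormal basis,
$$Q=\begin{pmatrix}Q_0&0\\0&Q_1\end{pmatrix},\qquad A=\begin{pmatrix}A_0&A_{10}'\\A_{10}&A_1\end{pmatrix}, \tag{9}$$
where $Q_0$ is diagonal of size $r-1$, $\lambda_{\min}(Q_0)>\lambda_{\max}(Q_1)$, and $(A_1,Q_1)$ is 1-coupled. For $r=1$ we set $(A_1,Q_1)=(A,Q)$.

**Lemma 2.** *If $A$ is symmetric and not scalar, then $(A,Q)$ is $r$-coupled for almost every $Q\in\mathrm P_+(n)$.*

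**Proof.** Let $r=1$, and fix a positive integer $v$. The map $Q\mapsto A+vQ$ is an affine bijection of the symmetric matrices, so the eigenvalues are distinct for almost every $Q$. For $i\ne0$ we have $u_i'Qu_0=-u_i'Au_0/v$. Since $A$ is not scalar, this analytic function of the orthonormal eigenbasis is nonzero almost everywhere. Now intersect over all $v$.

For $r\ge2$, almost every $Q$ has the gap required in (9). Such a $Q$ is parametrized by its dominant $(r-1)$-dimensional eigenspace and by the blocks $Q_0,Q_1$. For almost every choice of this eigenspace, $A_1$ is not scalar, because its size is $n-r+1\ge2$. The case $r=1$ and Fubini's theorem finish the proof. ∎

For an explicit example, let $A$ be tridiagonal with nonzero off-diagonal entries, such as the discrete Laplacian on an interval. Let $Q$ be diagonal with entries
$$q_1>\dots>q_r>q_{r+1}=\dots=q_n=\mu^2 .$$
Then $A_1+vQ_1$ is a Jacobi matrix, so its eigenvalues are distinct and its eigenvectors have nonzero first entries. For $i\ne0$,
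$$u_i'Q_1u_0=(q_r-\mu^2)\,u_i(1)\,u_0(1)\ne0.$$
The pair is therefore $r$-coupled, however close $Q$ is to $\mu^2I$.

### 5.2 Prescribing the dynamics through the sensors

**Lemma 3.** *Let $r=1$, let $(A,Q)$ be 1-coupled, and let $\Gamma\succeq0$. If some damped convex equation of order $n$ has $(\star)$, then (1) has $(\star)$ for some $S\succ\Gamma$.*

**Proof.** Choose $v$ as in Definition 2, so large that $2vA+v^2Q\succ\Gamma$. Then $H=A+vQ\succ0$. In its eigenbasis,
$$H=\begin{pmatrix}\lambda&0\\0&\lambda I-D\end{pmatrix},\qquad Q=\begin{pmatrix}*&b'\\b&*\end{pmatrix},$$
where $\lambda>0$, the matrix $D$ is diagonal with distinct positive entries, and $b$ has no zero entry. For a vector $k$, a matrix $G\succ0$ and a number $\delta>0$, set
$$S=2vA+v^2Q+\Theta_\delta,\qquad\Theta_\delta=\begin{pmatrix}0&k'/2\\k/2&G/\delta\end{pmatrix}. \tag{10}$$
A Schur complement shows that $S\succ\Gamma$ for small $\delta$.

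In (3), take $u$ proportional to $(1,\delta x)$ and replace $w$ by $\delta w$. We obtain
$$\dot x=-Dx+bw+O(\delta),\qquad\dot w=-2\lambda w+k'x+x'Gx+O(\delta), \tag{11}$$
with remainders estimated in $C^2$ on compact sets.

Put $\delta=0$ in (11). Since $(-D,b)$ is controllable, there is a linear form $z$ in $x$ such that $z,\dot z,\dots,z^{(n-2)}$ are linear coordinates for $x$ and $p_D(\frac d{dt})z=w$, where $p_D(s)=\det(sI+D)$. The system becomes
$$\big(\tfrac d{dt}+2\lambda\big)\,p_D\big(\tfrac d{dt}\big)z-k'x=x'Gx .$$
As $k$ and $G$ vary, we obtain every damped equation whose subleading coefficient is $2\lambda+\operatorname{Tr}D$ and whose quadratic form is definite in $z,\dots,z^{(n-2)}$. The given equation is brought to this form by a change of time scale and a small perturbation of $g$. Both operations preserve $(\star)$. Hence (11) has $(\star)$ for small $\delta$. ∎

To reach higher ranks, we observe the $r-1$ noisiest directions very accurately. The next lemma is a low-rank counterpart of the classical reduction for noise-free measurements [5].

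**Lemma 4.** *Let $r\geq2$, let $(A,Q)$ be as in (9), and put $\Gamma=A_{10}Q_0^{-1}A_{10}'$. Suppose that $S_1\succ0$ and that the rank-one flow with data $(A_1,Q_1,S_1+\Gamma)$ has $(\star)$. Then the rank-$r$ flow with $S=\tau^{-2}I\oplus S_1$ has $(\star)$ for small $\tau>0$.*

**Proof.** The matrices of $\mathrm S^+(r,n)$ whose leading $(r-1)\times(r-1)$ block is invertible are parametrized by
$$P=J(\tau Y\oplus P_1)J',\qquad J=\begin{pmatrix}I&0\\L&I\end{pmatrix},$$
with $Y\in\mathrm P_+(r-1)$ and $P_1\in\mathrm S^+(1,n-r+1)$. The kernel of $P$ is $\{(-L'y,y):P_1y=0\}$. Hence
$$E=J^{-1}(Q-\Pi Q\Pi)(J')^{-1}$$
depends only on $L$ and $P_1$. Multiplying (1) by $J^{-1}$ on the left and by its transpose on the right gives
$$\begin{aligned}
\tau\dot Y&=E_{00}-Y^2+O(\tau),\\
\tau\dot L&=(E_{10}+P_1A_{10})Y^{-1}+O(\tau),\\
\dot P_1&=(A_1-LA_{10}')P_1+P_1(A_1-A_{10}L')+E_{11}-P_1S_1P_1 .
\end{aligned}$$

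Let $\Pi_1$ be the projector onto $\ker P_1$, and put $Z=\Pi_1L$. The description of $\ker P$ gives
$$\Pi=\begin{pmatrix}0&-Z'\\-Z&\Pi_1\end{pmatrix}+O(\|Z\|^2).$$
Consequently,
$$\begin{aligned}
E_{00}&=Q_0+O(\|Z\|^2),\\
E_{10}&=\Pi_1Q_1Z-LQ_0+O(\|Z\|^2),\\
E_{11}&=Q_1-\Pi_1Q_1\Pi_1+LQ_0L'+O(\|Z\|).
\end{aligned}$$

The fast variables $(Y,L)$ thus have the equilibrium $Y=Q_0^{1/2}$, $L=P_1A_{10}Q_0^{-1}$, at which $Z=0$. The linearization there is
$$\delta Y\mapsto-Q_0^{1/2}\delta Y-\delta Y\,Q_0^{1/2},\qquad
\delta L\mapsto(\Pi_1Q_1\Pi_1\,\delta L-\delta L\,Q_0)\,Q_0^{-1/2}.$$
It is Hurwitz, because the columns of $\delta L$ decouple and $\lambda_{\min}(Q_0)>\lambda_{\max}(Q_1)$. Substituting the equilibrium in the third equation gives the reduced field
$$A_1P_1+P_1A_1+Q_1-\Pi_1Q_1\Pi_1-P_1(S_1+\Gamma)P_1 .$$
This is the rank-one flow in the statement, and (F) concludes the proof. ∎

**Theorem 2.** *Let $(A,Q)$ be $r$-coupled. By Lemma 2, this covers every nonscalar symmetric $A$ and almost every $Q\succ0$.*

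*(i) If $n\ge r+2$, the flow (1) has a horseshoe for all $S$ in a nonempty open subset of $\mathrm P_+(n)$.*

*(ii) If $n\ge r+N(X,\varepsilon)$, the flow (1) realizes $X$ within $\varepsilon$ for all $S$ in a nonempty open subset of $\mathrm P_+(n)$.*

**Proof.** In each case, Lemma 1 provides a damped convex equation of order $n-r+1$ with the required property. If $r=1$, apply Lemma 3 with $\Gamma=0$. If $r\ge2$, apply Lemma 3 to $(A_1,Q_1)$ with the matrix $\Gamma$ of Lemma 4, and then apply Lemma 4. This gives one suitable $S\succ0$, and $(\star)$ persists under small changes of $S$. ∎

For $r=1$ the dimension in (i) is optimal: $\mathrm S^+(1,2)$ is a surface, and a flow on a surface has no horseshoe.

### 5.3 An almost isotropic counter-example

The matrices $S$ constructed above are ill-conditioned. This can be avoided if $A$ may also be chosen.

**Theorem 3.** *Fix $X$, $\varepsilon$ and $r\geq1$, and let $n=r+N(X,\varepsilon)$. There are $c_0,\beta_0>0$ with the following property. For all $0<\alpha\le\beta\le\beta_0$, there are symmetric matrices $A,Q,S$ with*
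$$-I\prec A\prec-\tfrac12I,\qquad\|Q-I\|\le\alpha,\qquad\|S-I\|\le\beta,$$
*such that $A$ has distinct eigenvalues and (1) realizes $X$ within $\varepsilon$. Every solution attracted by the realizing manifold satisfies $[\dot P]\ge c_0\alpha\beta$.*

**Proof.** Put $N=N(X,\varepsilon)$, and first let $r=1$. Take $D=\operatorname{diag}(1,\dots,N)$, $b=(1,\dots,1)'$, and
$$H_*=\begin{pmatrix}0&0\\0&-D\end{pmatrix},\qquad Q_*=\begin{pmatrix}0&b'\\b&0\end{pmatrix}.$$
With $\Theta_\delta$ as in (10), consider the following field on projective space:
$$Y_*(u)=\Pi\big(H_*+(u'\Theta_\delta u)Q_*\big)u .$$
For $u$ proportional to $(1,\delta x)$, it reads
$$\dot x=-Dx+b\,(k'x+x'Gx)+O(\delta).$$
By controllability, suitable $k$ and $G$ make the limit $\delta=0$ equivalent to the equation of Proposition 1. Fix $\delta$ so small that $Y_*$ realizes $X$ within $\varepsilon$. Since $\omega\ge1>\varepsilon$, the field $Y_*$ has no zero on the realizing manifold.

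For small $0<a_1\le a_2$, define
$$Q=I+a_1Q_*,\qquad A=-\tfrac34I-2a_1Q_*+a_1a_2H_*,\qquad S=4A+4Q+\tfrac52a_2\Theta_\delta .$$
Then $S=I+O(a_2)$. The required norm bounds hold if $(a_1,a_2)$ is a fixed small multiple of $(\alpha,\beta)$.

Use (3) with $v=2$, so that $H=\frac54I+a_1a_2H_*$, and replace $w$ by $a_2w$. This gives
$$\dot u=a_1a_2\,\Pi(H_*+wQ_*)u,\qquad\dot w=\tfrac52\,(u'\Theta_\delta u-w)+O(a_2).$$
Here (F) applies with $\tau=a_1a_2$, and the reduced field is $Y_*$. So (1) realizes $X$ within $\varepsilon$. On the realizing manifold, $\dot u=a_1a_2(Y_*(u)+o(1))$. Hence $\|\dot P\|_F$ is bounded below there by a fixed positive multiple of $\alpha\beta$.

For $r\ge2$, replace $(A,Q,S)$ by $(A_0\oplus A,\ I\oplus Q,\ I\oplus S)$. Here $A_0$ is a fixed diagonal matrix of size $r-1$, with entries $\lambda_j\in(-\frac34,-\frac12)$. Let $P_0=A_0+(A_0^2+I)^{1/2}$. The submanifold
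$$\mathcal B=\{P_0\oplus P_1:\ P_1\in\mathrm S^+(1,N+1)\}$$
is invariant and carries the rank-one flow just constructed.

We check attraction transverse to $\mathcal B$. For $a_1=a_2=0$, the points $P_0\oplus\frac12uu'$ form a compact manifold of equilibria, of dimension $N$, inside $\mathcal B$. At these points the linearization of (2) is block triangular. Its Riccati block is Hurwitz. Its subspace block has the negative eigenvalues $-\frac34-\lambda_j$, and exactly $N$ zero eigenvalues, which correspond to the manifold of equilibria.

So, for some fixed time, the linearized flow contracts the quotient normal bundle of $\mathcal B$ by a factor less than $1/2$ at all these points. By continuity, the same holds at nearby points of $\mathcal B$ for small $a_1,a_2$. The rates on the realizing manifold are of order $a_1a_2$, so it is normally attracting in $\mathrm S^+(r,n)$.

Finally, an arbitrarily small perturbation makes the eigenvalues of $A$ distinct. By (P), it preserves the conclusions, with a smaller $c_0$. ∎

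Thus the order $\alpha\beta$ in Theorem 1 cannot be improved in the range $\alpha\le\beta\le\beta_0$. Moreover, no smallness condition on the two anisotropies alone, other than $\alpha\beta=0$, guarantees convergence.

### 5.4 Failure of contraction in continuous and discrete time

**Corollary 1.** *There is a choice of $X$ and $\varepsilon$, independent of $r$, for which the systems of Theorems 2(ii) and 3 have the following property. Every solution starting in a certain nonempty open subset of $\mathrm S^+(r,n)$ has a positive Lyapunov exponent. Consequently, no continuous Riemannian metric makes (1) eventually non-expanding along any of these solutions.*

**Proof.** Let $X$ be the suspension of a hyperbolic automorphism of the two-torus, with flow $\phi^t$. For some $T$, the map $\phi^T\times\mathrm{id}$ on $M\times\mathbb T$ has a cone field, independent of $\theta$, that it maps strictly into itself and stretches by a factor greater than $2$.

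Suppose that (1) realizes $X$ within $\varepsilon$. In rescaled time and in the coordinates $(\xi,\theta-\omega t)$, the field on the realizing manifold is $X$ plus a time-dependent term of $C^1$ norm less than $\varepsilon$. For small $\varepsilon$, independently of $\omega$, its time-$T$ map therefore has the same two cone properties.

The normal directions are contracted. We may thus widen the cones in these directions and extend them to a neighbourhood of the manifold, keeping both properties for an iterate. Every solution in the basin of attraction eventually stays in this neighbourhood, and so has an exponentially growing tangent vector. The solution stays in a compact set, on which all continuous metrics are equivalent. ∎

**Remark 1.** The expansion survives discretization. Let $\mathcal T_r$ denote best approximation of rank $r$, and consider a scheme
$$P^+=\mathcal T_r\big(P+h\,\Phi(P)+O(h^2)\big)$$
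whose remainder is smooth in $(P,h)$. Near $\mathrm S^+(r,n)$ the map $\mathcal T_r$ is smooth, and on that manifold its derivative is the tangent projection. Hence the $\lfloor T/h\rfloor$-th iterate converges to the time-$T$ map of (1), in $C^1$ on compact sets. The trapping neighbourhood and the cone field of Corollary 1 therefore persist for all small $h$.

## 6 Conclusion

For a constant symmetric drift and positive definite $Q$ and $S$, the projected low-rank Riccati flow converges when one of its three coefficients is scalar. For every nonscalar drift and almost every noise covariance, in large enough dimension, the choice of sensors can make it chaotic on an open set of initial conditions. We end with some limitations and questions.

- The attractors constructed here are local. Theorem 2 uses ill-conditioned sensors, and Theorem 3 uses a drift with clustered eigenvalues. We do not estimate how often either situation occurs in applications.
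- The mechanism is the term $\Pi QUR^{-1}$ in (2). The filters of [13, 17] omit it, and our examples do not apply to them. The term makes the approximation optimal at each instant, but it destroys the cascade on which the analysis of [3] rests.
- The results concern the covariance and the gain. They do not assert that the state estimate diverges.
- We leave open whether horseshoes occur for $n=r+1$ with $r\ge2$, whether the order $\alpha\beta$ is attained when $\beta\ll\alpha$, and whether the circle factor can be removed from Theorem 2(ii).
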